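# Progression volume and the complexity of dictionary design for Fourier-feature neural tangent kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The base frequencies of a coordinate network decide how quickly it learns a given signal. We ask how fast the best dictionary is and whether it can be found efficiently. The setting is population kernel gradient flow on a torus of fixed dimension $d$, with integer frequencies and targets in a band of $N$ modes. For a budget $d\le M\le\log N$, optimize over $M$ weighted frequencies and over normalized kernel profiles with nonnegative coefficients. Up to a factor $(\log N)^{O(M)}$, the time needed to learn any set of modes then equals the least volume of a symmetric generalized arithmetic progression of rank at most $M$ containing it. Lattice reduction finds such a design in time $N^{O(1)}$, with an exponent independent of $M$. For the two-layer rectified linear unit (ReLU) neural tangent kernel (NTK), it matches the best $M$-entry dictionary within the same factor using $2M$ entries. A randomized algorithm extends both guarantees to the training error, up to any fixed additive tolerance. Under an exponential sparse learning-parity-with-noise assumption, ReLU design in dimension one is hard to approximate within $N^{1-\varepsilon}$ when $\log N\ll M\le N^{o(1)}$, even with a constant factor more entries. Finally, for $k$ uniformly random modes and fixed $d<M<k$, the optimal ReLU learning time is $N^{(M+1)(k-M)/(M(k-d))+o(1)}$, and $M$ equally weighted frequencies attain it.

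**Keywords:** Fourier features, Neural tangent kernels, Dictionary design, Generalized arithmetic progressions, Lattice reduction, Computational hardness

## 1 Introduction

A Fourier embedding turns the NTK of a coordinate network into a stationary kernel whose spectrum depends on the base frequencies [1]. Zhang and Jiang [2] computed this spectrum for every finite integer dictionary: the eigenvalue $\lambda_m$ of mode $m$ is a mixture of lattice-walk probabilities. They proposed choosing $M$ frequencies to minimize the training error

$$E_t=\sum_m w_m e^{-2t\lambda_m},\tag{1}$$

where $w_m$ is the target energy at mode $m$. They solved small instances by enumerating all candidate dictionaries, and they tested a greedy heuristic.

What property of a signal determines how quickly its best dictionary learns it, and can that dictionary be found without enumeration? The gain from design can be large. Take five random tones in a one-dimensional band of $N$ modes, and a budget of four frequencies. Using four of the tones as the dictionary leaves a learning time of at least $N^{1-o(1)}$. We show that the optimum is $N^{5/16+o(1)}$.

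The controlling quantity is arithmetic. For a finite set $S\subset\mathbb Z^d$, define its *progression volume*

$$\mathcal V_M(S)=\min\Big\{\prod_{j=1}^rL_j:\ r\le M,\ \ S\subseteq\Big\{\sum_{j=1}^r z_j\omega_j:\ z_j\in\mathbb Z,\ |z_j|\le L_j\Big\}\Big\}.\tag{2}$$

The minimum runs over generators $\omega_j\in\mathbb Z^d$ and positive integers $L_j$. The containing set in Equation (2) is a *progression* of rank $r$ and volume $\prod_jL_j$.

The analysis has three parts. First, for $d\le M\le\log N$, we identify $\mathcal V_M(S)$ with the optimal learning time of an arbitrary $S$, up to $(\log N)^{O(M)}$, when weights and kernel profile are also optimized. The proof gives a polynomial-time design algorithm. Second, we treat the objective (1) itself. For the ReLU kernel with a constant factor more entries, the optimum can be approximated efficiently when $M=o(\log N/\log\log N)$. Under a cryptographic assumption, it cannot when $\log N\ll M\le N^{o(1)}$. Third, for a fixed number of random modes, we determine the exact exponent in the original model of [2], with equal weights and no additional entries.

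## 2 Related work

### 2.1 Target-dependent Fourier features

The closest work is [2]. We take from it the allocation formula, the ReLU coefficients, a stability bound for weights, and the design objective. Its certificates compare enumerated candidates and do not bound the optimum over all dictionaries. Tancik et al. [1] tune embeddings numerically through the linearized dynamics. FreSh [3] and Molina et al. [4] adapt encoding parameters or frequency distributions to the target. Bullins et al. [5] select Fourier peaks for a model that is linear in its features, where no harmonics are synthesized. We know of no earlier approximation guarantee or hardness result for minimizing Equation (1) over dictionaries.

### 2.2 Progressions and lattices

Inverse Littlewood–Offord theorems [6, 7] deduce additive structure from the concentration of a random sum. Our lower bound is of this type, and it begins with a Fourier level-set argument in the manner of Halász [8]. It describes the likely endpoints of a weighted walk while keeping the rank at most $M$. Tao and Vu [9] compare iterated sumsets with progressions. Randolph and Węgrzycki [10] construct containing progressions for sets of bounded doubling, and they also shorten long sides by increasing the rank. Our targets satisfy no doubling hypothesis.

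We use dissociated sets as in Chang [11]. Heights of rational subspaces, and the enlargement of a subspace by short vectors in a quotient, come from Schmidt [12]. Nguyen and Stern [13] recover hidden generators by lattice reduction. Small bases for prescribed sets of integers were studied by Erdős and Newman [14] and by Alon et al. [15]. The counting step in our hardness proof follows the idea of [14], written as a Shtarkov sum [16].

## 3 Optimal learning time

### 3.1 Dictionaries and kernel profiles

We work on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with Haar probability measure. A *dictionary* with $n$ entries consists of nonzero $\omega_1,\dots,\omega_n\in\mathbb Z^d$ and positive weights $p_j$ summing to one. Frequencies may repeat and may be arbitrarily large. The dictionary is *uniform* if $p_j=1/n$. Its embedding has inner product

$$g(\theta)=\sum_jp_j\cos(2\pi\,\omega_j\cdot\theta).$$

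A *profile* is a series $\Psi(x)=\sum_{\ell\ge0}a_\ell x^\ell$ with $a_\ell\ge0$, normalized so that $\Psi(1)\le2$. We use two examples from [2].

- The bias-free two-layer ReLU NTK has $\Psi(1)=2$, $a_1=1$, and $a_\ell\asymp(1+\ell)^{-3/2}$ for even $\ell$. Its other odd coefficients vanish.
- The geometric profile with parameter $\beta>0$ has $a_\ell=\beta(1+\beta)^{-\ell-1}$.

Let $B$ be the $n\times d$ matrix with rows $\omega_j$. Let $W_\ell$ be the walk on row vectors in $\mathbb Z^n$ that starts at zero and takes each step $\pm\mathbf e_j$ with probability $p_j/2$. Expanding $g^\ell$ gives the eigenvalues of the kernel $\Psi(g(\theta-\theta'))$, as in [2, Theorem 1]:

$$\lambda_m=\sum_{\ell\ge0}a_\ell\,\mathbb P(W_\ell B=m),\qquad \sum_m\lambda_m=\Psi(1).\tag{3}$$

Targets lie in $\mathcal K=\{-K,\dots,K\}^d$, where $K\ge1$, and $N=|\mathcal K|$. Gradient flow damps mode $m$ by $e^{-t\lambda_m}$. We therefore define the *learning time* of a nonempty $S\subseteq\mathcal K$ as

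$$T(S)=\max_{m\in S}\lambda_m^{-1}.$$

The dimension $d$ is fixed. Unless stated otherwise, $c$ and $C$ are positive effective constants depending only on $d$. For $d\le M\le\log N$, write

$$x\preceq y\quad\text{if}\quad x\le(\log N)^{CM}y,$$

and write $x\simeq y$ if both directions hold. This factor is polylogarithmic for fixed $M$, and it is $N^{o(1)}$ for $M=o(\log N/\log\log N)$. The coordinate vectors give $1\le\mathcal V_M(S)\le N$.

### 3.2 Progression volume from near-periods

A set $S_0=\{m_1,\dots,m_s\}\subseteq\mathcal K$ is *dissociated* if its subset sums are distinct. Then $2^s\le(2sK+1)^d$, so

$$s\le C\log N.\tag{4}$$

Write $\langle S_0\rangle=\{\sum_i\epsilon_im_i:\epsilon_i\in\{0,\pm1\}\}$. Adding a point outside $\langle S_0\rangle$ preserves dissociation. A greedy pass through any $S$ thus produces a dissociated $S_0$ with $S_0\subseteq S\subseteq\langle S_0\rangle$.

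Let $X$ be the $s\times d$ matrix with rows $m_i$. Call a lattice $\Lambda\subseteq\mathbb Z^s$ *admissible* if it contains the columns of $X$. Let $H_M(X)$ be the least determinant of an admissible lattice of rank at most $M$.

Let $U$ be the column space of $X$, and put $u=\dim U$ and $\Lambda_0=U\cap\mathbb Z^s$. Let $\pi$ be the orthogonal projection onto $U^\perp$, and let $\delta_1\le\delta_2\le\cdots$ be the successive minima of $\pi\mathbb Z^s$.

**Proposition 1 (Near-period formula).** *Let $d\le M\le\log N$. Let $S_0\subseteq\mathcal K$ be nonempty and dissociated, and let $S_0\subseteq S\subseteq\langle S_0\rangle$. With $r=\min(M,s)$,*

$$\mathcal V_M(S)\simeq H_M(X)\simeq\det\Lambda_0\prod_{j=1}^{r-u}\delta_j.\tag{5}$$

*A progression of rank at most $M$ that contains $\langle S_0\rangle$ and has volume $\preceq\mathcal V_M(S_0)$ can be computed deterministically in time $N^{O(1)}$.*

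*Proof:* Appendix A.1.

For $y\in\mathbb Z^s$ we have $\|\pi y\|=\min_\theta\|X\theta-y\|$. A small $\delta_j$ therefore corresponds to a shift $\theta$ under which every target mode completes almost a whole number of cycles. In Equation (5), the first $u$ generators pay for the bandwidth. Each further generator exploits one more near-period of the signal.

### 3.3 Matching bounds for every target set

**Theorem 2 (Optimal learning time).** *Let $d\le M\le\log N$, let $S\subseteq\mathcal K$ be nonempty, and put $V=\mathcal V_M(S)$. Every dictionary with at most $M$ entries satisfies*

$$T(S)\succeq V\ \text{ for every profile},\qquad T(S)\succeq V^{1+1/M}\ \text{ for the ReLU profile}.\tag{6}$$

*Conversely, each of the following can be computed deterministically in time $N^{O(1)}$, with an exponent independent of $M$:*

1. *a dictionary with at most $M$ entries and a geometric profile for which $T(S)\preceq V$;*
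2. *a dictionary with at most $2M$ entries whose ReLU kernel has $T(S)\preceq V^{1+1/M}$;*
3. *for fixed $\gamma\in(0,1]$, a uniform dictionary with at most $4M/\gamma$ entries whose ReLU kernel has $T(S)\preceq C^{M/\gamma}V^{1+\gamma}$.*

*In particular, over all profiles and all dictionaries with at most $M$ entries,*

$$\boxed{\ \inf T(S)\simeq\mathcal V_M(S).\ }\tag{7}$$

*Proof idea.* A mode may owe a large eigenvalue to many long walks, so a lower bound cannot rely on walk length alone. We take the first order $\ell$ at which walks of typical size can reach the whole target. Fast learning forces $g$ to be close to one on a set of large measure. The points of that set yield many short vectors in a projected lattice, and hence a small value of $H_M$. In the other direction, the generators of a progression form a dictionary once their weights are matched to its sides. *Proof:* Appendices A.2 and A.3.

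## 4 Designing for the training error

### 4.1 A polynomial-time algorithm

The objective (1) permits a dictionary to abandon some modes, so a design algorithm must also decide which modes to serve. Let $w$ be a probability vector on $\mathcal K$, and let $t\ge1$. Inputs are rational, with bit length polynomial in $N$. Write $\mathrm{OPT}_t$ for the infimum of $E_t$ over all profiles and all dictionaries with at most $M$ entries. Write $\mathrm{OPT}^R_t\ge\mathrm{OPT}_t$ for the infimum with the ReLU profile fixed.

**Theorem 3 (Design for arbitrary energies).** *Let $d\le M\le\log N$ and $0<\varepsilon<1/2$. A randomized algorithm with running time $N^{O(\log(1/\varepsilon))}$ returns any chosen one of the following, with probability at least $1-1/N$:*

1. *at most $M$ entries and a geometric profile with $E_{t'}\le\mathrm{OPT}_t+\varepsilon$ at a time $t'\preceq t/\varepsilon^2$;*
2. *at most $2M$ entries whose ReLU kernel has $E_{t'}\le\mathrm{OPT}^R_t+\varepsilon$ at a time $t'\preceq t/\varepsilon^2$;*
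3. *for fixed $\gamma\in(0,1]$, a uniform dictionary with at most $4M/\gamma$ entries whose ReLU kernel has $E_{t'}\le\mathrm{OPT}_t+\varepsilon$ at a time $t'\preceq C^{M/\gamma}N^\gamma t/\varepsilon^2$.*

*The exponent in the running time does not depend on $M$.*

*Proof:* Appendix B.1.

The modes served by an optimal dictionary lie in $\langle S_0\rangle$ for a set $S_0$ of only $O(\log N)$ of them. Sampling from the unexplained energy finds an adequate $S_0$ with inverse-polynomial probability, and Proposition 1 then applies.

### 4.2 Hardness beyond logarithmic budgets

We use an exponential-strength form of the sparse learning parity with noise (LPN) assumption. See Alekhnovich [17] for the binary problem and Applebaum et al. [18] for larger fields.

**Assumption 1 (Exponential sparse LPN).** Fix any prime $q$, integer $\Delta\ge1$, and $\eta\in(0,1)$. Let $A\in\mathbb F_q^{\Delta n\times n}$ have independent rows, each uniform among vectors with five nonzero entries. Let $x$ and $y$ be uniform. Let the coordinates of $e$ be independently uniform with probability $\eta$ and zero otherwise. Then, for some $c_0>0$ and all large $n$, no circuit of size $2^{c_0n}$ distinguishes $(A,Ax+e)$ from $(A,y)$ with advantage $1/n$.

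**Theorem 4 (Conditional hardness).** *Suppose Assumption 1 holds. Take $d=1$, the ReLU profile, and a budget $M=M(N)$ with $M/\log N\to\infty$ and $M=N^{o(1)}$. Fix $0<\varepsilon<1/2$ and an integer $\kappa\ge1$. No randomized algorithm with running time $N^{O(1)}$ solves the following problem with probability $2/3$ for all large $N$.*

*Given $w$ for which some uniform dictionary with at most $M$ entries has $E_{N^\varepsilon}\le\varepsilon$, find a dictionary with at most $\kappa M$ entries and $E_{N^{1-\varepsilon}}\le1-\varepsilon$.*

*Proof:* Appendix B.2.

Theorems 3(3) and 4 concern the same kernel, and both allow a constant factor more entries. For $M=o(\log N/\log\log N)$, an arbitrarily small power of $N$ in additional training time suffices. In the range of Theorem 4, a factor $N^{1-2\varepsilon}$ does not.

## 5 Exact exponents for random sparse targets

For typical sparse targets, neither weights nor additional entries improve the ReLU guarantee of Theorem 2. For $j\ge M>d$, put

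$$\sigma_j=\frac{(M+1)(j-M)}{M(j-d)}.$$

**Theorem 5 (Random targets).** *Fix $d<M<k$. Let $S=\{m_1,\dots,m_k\}$ consist of independent uniform points of $\mathcal K$, and use the ReLU profile. For every $\varepsilon>0$, with probability tending to one as $K\to\infty$:*

1. *every dictionary with at most $M$ entries has $T(S)\ge N^{\sigma_k-\varepsilon}$;*
2. *a uniform dictionary with exactly $M$ entries, computable in time polynomial in $\log K$, has $T(S)\le N^{\sigma_k+\varepsilon}$.*

*Suppose also that $m_i$ carries a fixed energy $w_i$, with $w_1\ge\cdots\ge w_k$. If $M\le j<k$ and $\sigma_j<\sigma<\sigma_{j+1}$, then in probability*

$$\mathrm{OPT}^R_{N^\sigma}\longrightarrow\sum_{i>j}w_i.\tag{8}$$

*The same limit holds when only uniform dictionaries are allowed.*

*Proof:* Appendix C.

On a logarithmic time axis, the optimal learning curve is therefore a staircase. By comparison, a dictionary chosen independently of $m_i$ has $\mathbb E\lambda_{m_i}\le2/N$ by Equation (3). Selecting the $M$ most energetic modes thus gives $T(S)\ge N^{1-o(1)}$ with high probability. This is polynomially suboptimal whenever $\sigma_k<1$. The example in Section 1 has $d=1$, $M=4$, and $\sigma_5=5/16$.

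## 6 Discussion and conclusion

For small budgets, the speed attainable by dictionary design is an arithmetic invariant of the target. It is governed by the near-periods of the signal, and lattice reduction finds a design that nearly attains it. Under Assumption 1, efficient design with a comparable guarantee ends at budgets of order $\log N$.

The results concern population flow in the kernel regime, and the factors $(\log N)^{O(M)}$ make them asymptotic. We do not resolve budgets between $\log N/\log\log N$ and $\log N$. For the ReLU profile and arbitrary targets, our algorithm uses more entries than its competitor. Theorem 5 removes this allowance for random sparse targets, and whether it can always be removed remains open.

## Appendix A Proofs of the learning-time results

### A.1 Lattice reduction

Let $\Lambda$ be a lattice of rank $n$ with Euclidean successive minima $\delta_j(\Lambda)$. The zero lattice has determinant one. We use four standard facts.

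**(F1)** Hadamard's inequality and Minkowski's second theorem give $\det\Lambda\le\prod_j\delta_j(\Lambda)\le n^{n/2}\det\Lambda$.

**(F2)** A Korkin–Zolotarev (KZ) basis satisfies $\|b_j\|\le\sqrt j\,\delta_j(\Lambda)$ [19]. For a rational lattice it is obtained from $n$ shortest-vector computations, each taking deterministic time $2^{O(n)}$ times a polynomial in the input length [20].

**(F3)** If $\delta_n(\Lambda)\le\rho$, then $\Lambda$ has at most $((n+2)\rho)^n/\det\Lambda$ points of length at most $\rho$. Indeed, the covering radius is at most $n\rho/2$, so the Voronoi cells of these points lie in a ball of radius $(n+2)\rho/2$.

**(F4)** If $\Lambda_0\subseteq\Lambda\subseteq\mathbb Z^s$, then $\det\Lambda=\det\Lambda_0\cdot\det\pi\Lambda$.

Suppose $X=ZB$ for integer matrices, where $Z$ has at most $M$ columns and column $j$ has entries bounded by $L_j\ge1$. The integer points in the column space of $Z$ form an admissible lattice. Hadamard's inequality, applied to a maximal independent set of columns, gives

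$$H_M(X)\le s^{M/2}\prod_jL_j.\tag{A1}$$

*Proof of Proposition 1.* Let $h$ be the last expression in Equation (5). The projected coordinate vectors generate $\pi\mathbb Z^s$, so every $\delta_j\le1$.

Let $\Lambda$ be admissible of rank $u+n\le M$, so that $n\le r-u$. Replacing $\Lambda$ by the integer points in its span does not increase its determinant, and ensures $\Lambda_0\subseteq\Lambda$. By (F4) and (F1),

$$\det\Lambda\ge M^{-M/2}\det\Lambda_0\prod_{j\le n}\delta_j\ge M^{-M/2}h.$$

Together with Equations (A1) and (4), this gives $h\preceq H_M(X)\preceq\mathcal V_M(S_0)\le\mathcal V_M(S)$.

For the construction, compute a KZ basis $b_1,b_2,\dots$ of $\pi\mathbb Z^s$ and set

$$\Lambda^\star=\{y\in\mathbb Z^s:\ \pi y\in\mathbb Zb_1+\cdots+\mathbb Zb_{r-u}\}.\tag{A2}$$

This lattice is admissible and has rank $r$. By (F4) and (F2), $\det\Lambda^\star\le M^{M/2}h$. Compute a KZ basis $z_1,\dots,z_r$ of $\Lambda^\star$. By (F1) and (F2), $\prod_j\|z_j\|\le M^M\det\Lambda^\star$.

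Let $Z$ have columns $z_j$. Solve $X=ZB$ for the integer matrix $B$, and let $\omega_j$ be its rows. For $\epsilon\in\{0,\pm1\}^s$,

$$\sum_i\epsilon_im_i=\sum_j(\epsilon\cdot z_j)\,\omega_j,\qquad|\epsilon\cdot z_j|\le L_j:=\|z_j\|_1\le\sqrt s\,\|z_j\|.$$

The resulting progression contains $\langle S_0\rangle$ and has volume at most $s^{M/2}M^{3M/2}h\preceq h$. This closes the chain of inequalities. Both lattices have rank at most $s\le C\log N$, so the running time is $N^{O(1)}$. □

### A.2 Lower bounds for all dictionaries

*Proof of Equation (6).* Put $T=T(S)\ge1/2$. If $S=\{0\}$, then $V=1$. If $T\ge N^2$, then $V^{1+1/M}\le T$. We may exclude both cases.

Choose a dissociated $S_0$ with $S_0\subseteq S\subseteq\langle S_0\rangle$, and put $H=H_M(X)$. By Proposition 1, it suffices to show that $H\preceq T$, and that $H^{1+1/M}\preceq T$ for the ReLU profile.

*Step 1: the critical order.* Let

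$$\tau=\log(16MN^2),\qquad \xi_j(\ell)=\sqrt{2\ell p_j\tau}+\tau,\qquad Q_\ell=\{z\in\mathbb Z^n:|z_j|\le\xi_j(\ell)\text{ for all }j\}.$$

Coordinate $j$ of $W_\ell$ is a sum of $\ell$ independent centered variables, each bounded by one and of variance $p_j$. Bernstein's inequality gives

$$\mathbb P(W_\ell\notin Q_\ell)\le2Me^{-\tau}.\tag{A3}$$

From now on, let $\ell$ be the least integer $\ell\ge0$ with $S_0\subseteq Q_\ell B$. It exists because $T<\infty$ and every $p_j$ is positive. Write $X=ZB$ with all rows of $Z$ in $Q_\ell$.

If $\ell=0$, Equation (A1) gives $H\preceq1$, and both claims follow. Otherwise $\xi_j(\ell)\le3\tau\sqrt\ell$, and Equation (A1) gives

$$H^{1/M}\le3\tau\sqrt{s\ell}.\tag{A4}$$

*Step 2: a large level set.* Put $G=\{\theta:\ell(1-g(\theta))\le\tau\}$, and denote its measure by $|G|$. Pointwise, $|g|^\ell\le e^{-\ell(1-g)}+e^{-\ell(1+g)}$. Every moment $\int g^i$ is a return probability and is nonnegative, so $\int e^{-\ell g}\le\int e^{\ell g}$. Fourier inversion therefore gives, for all $i\ge\ell$ and all $m$,

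$$\mathbb P(W_iB=m)\le\int|g|^\ell\le2\int e^{-\ell(1-g)}\le2|G|+2e^{-\tau}.$$

By minimality of $\ell$, some $m\in S_0$ lies outside $Q_{\ell-1}B$. For this $m$, Equation (A3) bounds $\mathbb P(W_iB=m)$ at every order $i<\ell$. With $R=\sum_{i\ge\ell}a_i\le2$, Equation (3) yields

$$\frac1T\le\lambda_m\le4Me^{-\tau}+R(2|G|+2e^{-\tau})\le\frac1{2N^2}+2R|G|.$$

Since $T<N^2$,

$$|G|^{-1}\le4RT.\tag{A5}$$

*Step 3: from the level set to a lattice.* Let $\Lambda$ consist of the integer points in the column space of $Z$. It has rank at most $M$ and contains $\Lambda_0$.

For $\theta\in G$, write $B\theta=v+\zeta$ with $v\in\mathbb Z^n$ and $|\zeta_j|\le1/2$. The inequality $1-\cos2\pi\zeta_j\ge8\zeta_j^2$ gives $|\zeta_j|\le\sqrt{\tau/(8\ell p_j)}$. Using one bound on $\zeta_j$ for each term of $\xi_j(\ell)$ gives $\xi_j(\ell)|\zeta_j|\le\tau$. Hence $X\theta=Zv+Z\zeta$ lies within distance

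$$\rho=\sqrt s\,M\tau$$

of $\Lambda$.

The map $\theta\mapsto X\theta$ is a continuous homomorphism from $\mathbb T^d$ onto $U/\Lambda_0$, so it preserves Haar probability measure. Suppose $\|X\theta-y\|\le\rho$ with $y\in\Lambda$. Then $\|\pi y\|\le\rho$, and $X\theta$ lies in the ball of radius $\rho$ in $U$ centered at $y-\pi y$. Modulo $\Lambda_0$, this center depends only on $\pi y$. If $\nu$ counts the points of $\pi\Lambda$ of length at most $\rho$, it follows that

$$|G|\le\nu\,(2\rho)^u/\det\Lambda_0.$$

Let $\Gamma$ be the intersection of $\pi\Lambda$ with the span of these $\nu$ points. Its rank is at most $M-u\le M-1$, so (F3) gives $\nu\det\Gamma\le(2M\rho)^{M-u}$. The lattice $\Lambda\cap\pi^{-1}\Gamma$ is admissible and has rank at most $M$. By (F4) and Equation (A5),

$$H\le\det\Lambda_0\det\Gamma\le(2M\rho)^M|G|^{-1}\preceq RT.$$

This proves $H\preceq T$ for every profile. For ReLU, $R\le C\ell^{-1/2}$, and multiplying by Equation (A4) gives $H^{1+1/M}\preceq T$. □

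### A.3 Dictionaries from progressions

Let $h_x$ be the law at time $x$ of the rate-one continuous-time simple random walk on $\mathbb Z$. Poisson thinning gives

$$\prod_jh_{xp_j}(z_j)=\sum_{\ell\ge0}e^{-x}\frac{x^\ell}{\ell!}\,\mathbb P(W_\ell=z).$$

Suppose $m=zB$. Integrating against $\beta e^{-\beta x}$ reproduces the geometric coefficients, so for that profile

$$\lambda_m\ge\int_0^\infty\beta e^{-\beta x}\prod_jh_{xp_j}(z_j)\,dx.\tag{A6}$$

If $\sum_jz_j$ is even, only even orders reach $z$. Also $\int_1^\infty x^{\ell-3/2}e^{-x}\,dx/\ell!\le C(1+\ell)^{-3/2}$. For the ReLU profile and such $z$, we obtain

$$\lambda_m\ge c\int_1^\infty x^{-3/2}\prod_jh_{xp_j}(z_j)\,dx.\tag{A7}$$

**Lemma 6 (Boxes).** *Let $L_1,\dots,L_n$ be positive integers, and put $x_0=\sum_jL_j^2$ and $p_j=L_j^2/x_0$. Let $m=zB$ with $|z_j|\le L_j$. The geometric profile with $\beta=1/x_0$ has $\lambda_m^{-1}\le C^n\prod_jL_j$. If $\sum_jz_j$ is even, the ReLU profile has $\lambda_m^{-1}\le C^n(\max_jL_j)\prod_jL_j$.*

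*Proof.* For integers $L\ge1$ and $|a|\le L$, and for $L^2\le x\le2L^2$, we have $h_x(a)\ge c/L$. This follows from the local central limit theorem for large $L$ and from positivity for bounded $L$. Restrict the integrals (A6) and (A7) to $[x_0,2x_0]$, and use $\sqrt{x_0}\le\sqrt n\max_jL_j$. □

**Lemma 7 (Conversion).** *Let $P$ be a progression of rank at most $M$ and volume $v$, and let $J\ge1$ be an integer. The following bounds on $\max_{m\in P}\lambda_m^{-1}$ are attained by explicit dictionaries:*

1. *$C^Mv$, with at most $M$ entries and a geometric profile;*
2. *$C^{M+J}v^{1+1/J}$, with at most $M+J$ entries and the ReLU profile;*
3. *$C^{M+J}v^{1+(M+1)/J}$, with at most $M+J$ uniformly weighted entries and the ReLU profile.*

*Proof.* Discard zero generators. If none remains, use one arbitrary nonzero generator with side one. Part 1 is Lemma 6.

Put $Q=\lfloor v^{1/J}\rfloor+1$, so that $2\le Q\le2v^{1/J}$, and put $b_j=\lfloor\log_QL_j\rfloor$. Then $\sum_jb_j\le\log_Qv<J$. Use the entries $Q^b\omega_j$ for $0\le b\le b_j$. There are at most $M+J-1$ of them.

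Expand each coefficient of a point of $P$ in base $Q$, keeping its sign. The digits are bounded by $Q$ for $b<b_j$, and by $\lfloor L_jQ^{-b_j}\rfloor\in[1,Q]$ for $b=b_j$. The product of these bounds is at most $v$.

Add the entry $2\omega_1$ with bound one, and triple the bound of $\omega_1$. The three-step relation $2\omega_1-\omega_1-\omega_1=0$ now lets us represent every point of $P$ with an even coefficient sum. Lemma 6 gives part 2. Raising every bound to $3Q$ makes the weights uniform and gives $C^{M+J}(3Q)^{M+J+1}$, which proves part 3. □

*Completion of the proof of Theorem 2.* The case $S=\{0\}$ follows directly from Lemma 7. Otherwise, a greedy pass and Proposition 1 give a progression containing $S$ with volume $v\preceq V$. Apply the three parts of Lemma 7, with $J=M$ in part 2 and $J=\lceil(M+1)/\gamma\rceil$ in part 3. In the last case $M+J\le4M/\gamma$. □

## Appendix B Proofs of the design results

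### B.1 Sampling the served modes

*Proof of Theorem 3.* Put $\varepsilon_0=\varepsilon/4$. Let $a=1+1/M$ for part 2 and $a=1$ for the other parts. Write $\mathrm{OPT}$ for the relevant infimum. Fix a design with $E_t\le\mathrm{OPT}+\varepsilon_0$ and eigenvalues $\lambda^*_m$, and define

$$F=\{m\in\mathcal K:\lambda^*_m\ge\varepsilon_0/(2t)\}.$$

Each mode outside $F$ retains at least a fraction $1-\varepsilon_0$ of its energy at time $t$. Therefore

$$w(\mathcal K\setminus F)\le\mathrm{OPT}+2\varepsilon_0.\tag{B1}$$

Equation (6) gives $\mathcal V_M(F)^a\preceq t/\varepsilon$, with volume one assigned to the empty set. By Proposition 1, every dissociated subset of $F$ yields a progression of volume at most

$$v_0=(\log N)^{CM}\min\{N,(t/\varepsilon)^{1/a}\}.$$

The algorithm knows $v_0$, although it does not know $F$.

One *run* starts from $S_0=\varnothing$. While $w(\mathcal K\setminus\langle S_0\rangle)>0$, it draws a mode from $w$ conditioned to lie outside $\langle S_0\rangle$ and appends it to $S_0$. The set remains dissociated, so a run has at most $s_{\max}=\lceil C\log N\rceil$ steps.

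Perform $\lceil\varepsilon_0^{-s_{\max}}\log N\rceil$ independent runs. Apply Proposition 1 to every prefix of every run, using the progression $\{0\}$ for the empty prefix. Among prefixes whose computed progression has volume at most $v_0$, keep one that maximizes $w(\langle S_0\rangle)$. Convert its progression by Lemma 7, choosing $J$ as in Appendix A.3. The total time is $N^{O(\log(1/\varepsilon))}$.

As long as $S_0\subseteq F$ and $w(F\setminus\langle S_0\rangle)\ge\varepsilon_0$, the next draw belongs to $F$ with probability at least $\varepsilon_0$. Thus, with probability at least $\varepsilon_0^{s_{\max}}$, a run has a prefix $S_0\subseteq F$ with $w(F\setminus\langle S_0\rangle)<\varepsilon_0$. Some run has such a prefix with probability at least $1-1/N$.

That prefix passes the volume test. By Equation (B1), the selected progression then misses energy at most $\mathrm{OPT}+3\varepsilon_0$. Let $T'$ be the bound from Lemma 7 for this progression. We have $T'\preceq t/\varepsilon$ in parts 1 and 2, and $T'\preceq C^{M/\gamma}N^\gamma t/\varepsilon$ in part 3. At time $t'=T'/\varepsilon_0$, the covered modes contribute at most $e^{-2/\varepsilon_0}\le\varepsilon_0$ to the error. □

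### B.2 The reduction from sparse LPN

Throughout this subsection $d=1$ and the profile is ReLU.

**Lemma 8 (Counting all dictionaries at once).** *Fix a probability vector $p$ of length $M'$, with zeros allowed. If $m_1,\dots,m_h$ are independent and uniform on $\{0,\dots,K-1\}$, then*

$$\mathbb E\sup_{B\in\mathbb Z^{M'}}\prod_{i=1}^h\lambda_{m_i}\le2^hK^{M'-h}.$$

*Proof.* Put $\mu(z)=\sum_\ell a_\ell\mathbb P(W_\ell=z)$. This measure has mass two and does not depend on $B$. Let $\mathbf m=(m_1,\dots,m_h)^{\mathsf T}$, and let $Z$ range over integer $h\times M'$ matrices with rows $z_i$. For every $B$,

$$\prod_i\lambda_{m_i}=\sum_Z\Big(\prod_i\mu(z_i)\Big)\mathbf 1\{ZB=\mathbf m\}\le\sum_Z\Big(\prod_i\mu(z_i)\Big)\mathbf 1\{\mathbf m\in Z\mathbb R^{M'}\}.$$

The right side is independent of $B$. A subspace of dimension at most $M'$ projects injectively onto at most $M'$ coordinates, so it contains at most $K^{M'}$ possible values of $\mathbf m$. Taking expectations proves the claim. □

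*Proof of Theorem 4.* A prime $q$ and a noise rate $\eta$, depending only on $\varepsilon$, are chosen in Step 1. Let $D\to\infty$, and put

$$K=q^D,\quad N=2K+1,\quad n=\lfloor M/(2q)\rfloor,\quad\Delta=\lceil240\kappa q/\varepsilon^2\rceil,\quad k=\Delta n.$$

The budget conditions give $D=o(n)$ and $k=e^{o(D)}$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. To a matrix $Y\in\mathbb F_q^{k\times D}$, associate the modes

$$m_i=\sum_{b=0}^{D-1}Y_{ib}\,q^b,\qquad1\le i\le k,$$

and let $w$ be their empirical distribution.

*Step 1: LPN samples have a fast dictionary.* Suppose $Y=Ax+e$, where $x\in\mathbb F_q^{n\times D}$ and $e\in\mathbb F_q^{k\times D}$ have independent columns distributed as in Assumption 1. Use the entries

$$\omega_{j,a}=\sum_{b=0}^{D-1}(ax_{jb}\bmod q)\,q^b,\qquad1\le j\le n,\quad1\le a<q,$$

omitting any that vanish. Add the auxiliary frequencies $1,q,\dots,q^D$ and $2$, each repeated $\lfloor M/(2D+4)\rfloor$ times. The resulting uniform dictionary has at most $M$ entries. Merging the copies of an auxiliary frequency leaves $g$ unchanged. For large $D$, each merged entry has weight at least $1/(4D)$, and every other entry has weight at least $1/M$.

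Each digit $Y_{ib}$ is the residue of a sum of six digits. Hence there are carries $c_{ib}\in\{0,\dots,5\}$ such that

$$m_i=\sum_{j:A_{ij}\ne0}\omega_{j,A_{ij}}+\sum_{b=0}^{D}(e_{ib}-c_{i,b-1})\,q^b,$$

where $e_{iD}=c_{i,-1}=0$. If necessary, add the relation $2-1-1=0$ to make the coefficient sum even. Let $\nu_i$ count the nonzero entries in row $i$ of $e$. All but $\nu_i$ auxiliary coefficients have absolute value at most $7$, and the rest have absolute value at most $q+7$.

Apply Equation (A7) on the interval $[D,D+1]$, using $h_y(a)\ge e^{-y}(y/2)^{|a|}/|a|!$. The exponential factors multiply to at least $e^{-D-1}$. An auxiliary coefficient $a$ contributes a further factor of at least $8^{-|a|}/|a|!$. Each of the at most five other entries used contributes at least $1/(2M)$. Therefore

$$\lambda_{m_i}\ge C_0^{-D}\,C_q^{-\nu_i}\,M^{-5},$$

where $C_0>1$ is absolute and $C_q>1$ depends only on $q$.

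Choose an odd prime $q$ with $C_0\le q^{\varepsilon/4}$, and then choose $\eta$ with $C_q^{2\eta}\le q^{\varepsilon/4}$. By Chernoff's bound, all $\nu_i\le2\eta D$ except with probability $ke^{-\eta D/3}=o(1)$. On this event every $\lambda_{m_i}\ge N^{-\varepsilon/2-o(1)}$, so $E_{N^\varepsilon}=o(1)$.

*Step 2: uniform samples have no fast dictionary.* If $Y$ is uniform, the $m_i$ are independent and uniform on $\{0,\dots,K-1\}$. Put $M'=\kappa M$ and $h=\lceil\varepsilon k/4\rceil$. Suppose some dictionary with at most $M'$ entries has $\lambda_{m_i}\ge N^{-1+\varepsilon/2}$ for $h$ indices $i$.

Pad its weight vector $p$ with zeros to length $M'$. Round it to a probability vector $p'$ with entries in $N^{-3}\mathbb Z$ and $\|p-p'\|_1\le2M'N^{-3}$. For fixed frequencies, [2, Proposition 8] states that

$$\sum_m|\lambda_m(p)-\lambda_m(p')|\le C\|p-p'\|_1^{1/2}.$$

The right side is at most $1/N$ for large $N$. The same $h$ eigenvalues therefore remain at least $\tfrac12N^{-1+\varepsilon/2}$.

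There are at most $N^{4M'}$ rounded vectors and at most $2^k$ index sets. By Lemma 8, Markov's inequality, and $N\le3K$, our supposition has probability at most

$$2^kN^{4M'}\big(2N^{1-\varepsilon/2}\big)^h\,2^hK^{M'-h}\le24^kN^{5M'-\varepsilon h/2}.$$

For large $D$ we have $M'\le3\kappa qn$, so $\varepsilon h/2\ge\varepsilon^2\Delta n/8\ge10M'$. The probability is thus at most $(24N^{-\varepsilon^2/16})^k=o(1)$. Outside this event, every dictionary with at most $M'$ entries has

$$E_{N^{1-\varepsilon}}\ge(1-\varepsilon/4)\exp(-2N^{-\varepsilon/2})\ge1-\varepsilon/2.$$

*Step 3: the distinguisher.* Suppose the design algorithm exists. Run it on $w$, and reject if it does not return a valid dictionary within its time bound. Otherwise estimate every $\lambda_{m_i}$ to within $N^{-2}$ by simulating the walk in Equation (3). Orders above $N^5$ have total mass $O(N^{-5/2})$ and can be omitted. By Hoeffding's inequality, polynomially many simulations achieve this accuracy with probability $1-o(1)$.

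These estimates determine $E_{N^{1-\varepsilon}}$ to within $o(1)$. Accept if the estimated error is at most $1-3\varepsilon/4$. The test accepts LPN samples with probability at least $2/3-o(1)$ and uniform samples with probability $o(1)$.

Given $A$, the columns of $Y$ are independent in both cases and can be sampled efficiently. Replacing them one at a time gives a test for a single column with advantage at least $1/(2D)>1/n$. After its randomness is fixed, this test is a circuit of size $N^{O(1)}=2^{o(n)}$. This contradicts Assumption 1. □

## Appendix C Proof of the random-target law

*Proof of Theorem 5.* Constants may now depend on $k$. Let $X$ have rows $m_1,\dots,m_k$, and use the notation of Section 3.2 with $s=k$. Equations (A1) and (A2) do not require dissociation. With probability tending to one, the rows are distinct and $X$ has rank $d$. Put $\alpha=(k-M)/(k-d)$ and fix a small $\gamma>0$.

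*Step 1: counting lattices.* Call a lattice in $\mathbb Z^k$ *short* if all its successive minima are at most $\sqrt kK$. Given an admissible $\Lambda$, intersect it with the span of its vectors of length at most $\sqrt kK$. The result is short and admissible. Its determinant is at most $C\det\Lambda$, by (F1) and because all minima are at least one. Its rank is smaller unless $\Lambda$ was already short.

Fix powers of two $1\le L_1\le\cdots\le L_r$, where $r\le M$. Consider the short lattices of rank $r$ with $L_j\le\delta_j(\Lambda)<2L_j$. Each has at least $L_r/L_1$ bases with $\|z_j\|\le CL_j$, obtained by adding multiples of the first KZ vector to the last. There are therefore at most $C(L_1/L_r)\prod_jL_j^k$ such lattices.

By (F3) and (F1), each contains at most $CK^r/\prod_jL_j$ points of $\{-K,\dots,K\}^k$. The $d$ columns of $X$ are independent and uniform on this cube. The probability that one of these lattices is admissible is thus at most

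$$C\,\frac{L_1}{L_r}\Big(\prod_jL_j\Big)^{k-d}N^{r-k}.\tag{C1}$$

There are $O((\log N)^M)$ choices of $r$ and $(L_j)$, and $\det\Lambda\asymp\prod_jL_j$. Since $\alpha(k-d)=k-M$, summing Equation (C1) shows that the following hold with probability tending to one, for any fixed $C_1$:

- (a) $H_M(X)\ge N^{\alpha-\gamma}$.
- (b) No admissible lattice of rank below $M$ has determinant at most $C_1N^\alpha$.
- (c) Every short admissible lattice of rank $M$ with determinant at most $C_1N^\alpha$ has $\delta_M(\Lambda)\le N^\gamma\delta_1(\Lambda)$.

Up to logarithmic factors, the failure probabilities are $N^{-\gamma(k-d)}$, $N^{-1}$, and $N^{-\gamma}$, respectively.

By (a) and Equation (A1), $\mathcal V_M(S)\ge cN^{\alpha-\gamma}$. Since $\sigma_k=(1+1/M)\alpha$, Equation (6) proves part 1 when $\gamma$ is small enough.

*Step 2: a balanced lattice.* By (F4), $\det\pi\mathbb Z^k=1/\det\Lambda_0$. The minima are increasing, so (F1) gives

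$$\prod_{j\le M-d}\delta_j\le\Big(\prod_{j\le k-d}\delta_j\Big)^{(M-d)/(k-d)}\le C(\det\Lambda_0)^{-(M-d)/(k-d)}.$$

Also $\det\Lambda_0\le(\sqrt kK)^d\le CN$. The rank-$M$ lattice of Equation (A2) therefore satisfies

$$\det\Lambda^\star\le C(\det\Lambda_0)^\alpha\le CN^\alpha.$$

Take $C_1$ large enough. By (b), $\Lambda^\star$ is short. By (c), (F1), and (F2), its KZ basis satisfies $\|z_j\|\le CN^{\alpha/M+\gamma}$ for every $j$.

*Step 3: parity without an additional entry.* Because $M>d$, some nonzero homomorphism $\chi:\Lambda^\star\to\mathbb Z/2\mathbb Z$ vanishes on the $d$ columns of $X$. Relabel the basis so that $\chi(z_1)=1$, and identify the values of $\chi$ with $0$ and $1$. Set

$$y_j=z_j-\chi(z_j)z_1\quad(j\ge2),\qquad y_1=2z_1-\sum_{j\ge2}y_j.$$

These vectors form a basis of $\ker\chi$, which is admissible. If $Z$ has columns $y_j$, then $X=ZB$ for an integer matrix $B$. Every row sum of $Z$ is even, since $\sum_jy_j=2z_1$. The entries of $Z$ are bounded by an integer $L\le CN^{\alpha/M+\gamma}$.

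No row of $B$ is zero. Otherwise $M-1$ of the $y_j$ would generate an admissible lattice of determinant at most $CL^{M-1}$, contradicting (b) for small $\gamma$.

The rows of $B$ therefore form a uniform dictionary with exactly $M$ entries. Lemma 6, with every bound equal to $L$, gives

$$T(S)\le CL^{M+1}\le CN^{\sigma_k+(M+1)\gamma}.$$

All lattices have fixed rank, so the computation takes time polynomial in $\log K$. This proves part 2.

*Step 4: the learning curve.* For $j>M$, apply part 2 to $m_1,\dots,m_j$. For $j=M$, use these modes themselves as a uniform dictionary, so that each has eigenvalue at least $1/(2M)$. In both cases $E_{N^\sigma}\le\sum_{i>j}w_i+o(1)$.

Conversely, choose $\sigma<\sigma'<\sigma_{j+1}$ and apply part 1 to each subset of $j+1$ modes. With probability tending to one, every dictionary with at most $M$ entries has at most $j$ target eigenvalues above $N^{-\sigma'}$. Each remaining mode retains a fraction $1-o(1)$ of its energy at time $N^\sigma$. Their total energy is at least $\sum_{i>j}w_i$, which proves Equation (8). □
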